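\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Ker}{Ker}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{A Short Convergence Proof of Alternating Implicit Projected SGD\\
for Equality-constrained Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Shen, Yin and Chen proved that alternating implicit projected SGD ({\sf AiPOD}) reaches an
$\epsilon$ stationary point of a stochastic bilevel problem with equality constraints at both levels
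using $\tilde\cO(\epsilon^{-2})$ samples. We give a short, self-contained proof of their theorem,
under their assumptions and for their stepsizes. It rests on two observations. First, all the needed
regularity of the lower-level solution follows from one linear identity, without implicit
differentiation. Second, once the lower-level iterate is frozen, the objective plus the squared
tracking error is itself a bilevel objective, on which the upper-level update is an ordinary biased
SGD step. A single Taylor expansion then replaces the usual descent lemma, the drift lemma and the
cancellation between them. The resulting bound is explicit, allows a wider range of stepsizes, and
gives the rate $\cO(\log K/\sqrt K)$ after $K$ iterations, uniformly in the number of lower-level steps.
\end{abstract}

\section{Introduction}

The analysis of projected stochastic gradient descent (SGD) on an affine set takes a few lines. One
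expands the objective along a step, takes the expectation and telescopes. For a smooth nonconvex
objective this gives the sample complexity $\cO(\epsilon^{-2})$, as in the unconstrained case
\citep{ghadimi2013}.

Up to logarithms, alternating SGD has the same complexity on bilevel problems with a strongly convex
lower level. This was shown by \citet{chen2021} without constraints, and by \citet{xiao2022} with
equality constraints in the upper level (UL) and the lower level (LL). These proofs are much longer
than the single-level one. They establish a series of Lipschitz estimates, derive one recursion for
the objective and another for the distance to the moving LL solution, and tune parameters until the
two are compatible. We therefore ask:
\begin{center}
\emph{Can the one-expansion proof for single-level SGD be made to work\\
for bilevel problems with equality constraints at both levels?}
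\end{center}

We show that it can, in the full setting of \citet{xiao2022}:
\begin{equation}\label{eq:problem}
\min_{x\in\cX}\ F(x):=f(x,y^*(x)),\qquad y^*(x):=\argmin_{y\in\cY(x)}\ g(x,y).
\end{equation}
Here $f(x,y)=\EE_\xi[f(x,y;\xi)]$ and $g(x,y)=\EE_\phi[g(x,y;\phi)]$, and the feasible sets are
\[
\cX=\{x\in\RR^{d_x}\mid Bx=e\},\qquad \cY(x)=\{y\in\RR^{d_y}\mid Ay+h(x)=c\}.
\]
No rank condition is placed on $A$ or $B$, and $h$ need not be affine. The algorithm {\sf AiPOD}
alternates $S$ projected SGD steps in $y$ with one projected step in $x$ along a biased estimate
$h_f$ of $\nabla F$. The main theorem of \citet[Theorem~1]{xiao2022} says that after $K$ rounds the
mean squared projected gradient is $\tilde\cO(1/\sqrt K)$. Its formal version, in their
Appendix~B.3, states the rate $\cO(\log K/\sqrt K)$. This is the statement we prove. Their
projection-skipping variants are different algorithms and are not treated here.

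\subsection{Contributions}

The original proof is supported by thirteen lemmas, two of them quoted from elsewhere. Ours has four,
all proved here from elementary calculus and linear algebra. Table~\ref{tab:compare} shows which
steps disappear.
\begin{itemize}
\item[C1)] One linear identity yields the Lipschitz continuity of $y^*$, its differentiability, the
formula for $\nabla y^*$, a quadratic remainder bound, and the error of evaluating that formula at an
inexact LL point (Lemma~\ref{lem:chord}). No two matrix inverses are ever compared.
\item[C2)] We absorb the tracking error into the UL objective and expand once
(Lemma~\ref{lem:upper}). No recursion for the drift of $y^*(x^k)$ is needed, and the LL is analyzed
only for fixed $x$.
\item[C3)] We obtain an explicit bound under two simple stepsize conditions (Theorem~\ref{thm:main}).
It contains the theorem of \citet{xiao2022} with their choice of parameters, and it does not
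deteriorate as $S$ grows.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Step & \citet{xiao2022} & This paper\\
\midrule
Formula for $\nabla y^*$ & SVD and implicit differentiation & identity \eqref{eq:identity}\\
Regularity of $\nabla y^*$, $\nabla F$, surrogate gradient & three separate estimates & the same identity\\
Noise of $h_f$ & variance, via a quoted lemma & second moment, directly\\
Descent of $F$ & separate lemma & one expansion \eqref{eq:taylor}\\
Drift of $y^*(x^k)$ & three-term splitting & not needed\\
Cancellation of $\|\EE h_f\|_{P_x}^2$ between levels & tuned parameter, cap on stepsize & not needed\\
\bottomrule
\end{tabular}
\caption{The steps of the two convergence proofs for {\sf AiPOD}.}
\label{tab:compare}
\end{table}

\subsection{Technical challenges}

Two difficulties account for the length of the earlier analysis.
\begin{itemize}
\item[T1)] Eliminating the LL constraint does not reduce \eqref{eq:problem} to the theorem of
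\citet{chen2021}. For nonlinear $h$, the $x$-gradient of the reduced LL objective contains a product
of $\nabla h$ and the unbounded vector $\nabla_y g$, so it need not be Lipschitz. We keep the original
variables and subtract the optimality conditions at two points. This gives an exact linear system for
the increment of $y^*$.
\item[T2)] A UL step of size $\alpha$ moves the LL target by order $\alpha$, while the error we can
afford per round is of order $\alpha^2$. The usual remedy splits this drift into pieces and pays for
its mean with a negative term saved from the descent of $F$. We use instead that, for frozen $y$,
\begin{equation}\label{eq:Phi}
\Phi(x,y):=F(x)+\tfrac\lambda2\|y-y^*(x)\|^2
\end{equation}
is the objective of \eqref{eq:problem} with $f(x,z)$ replaced by $f(x,z)+\frac\lambda2\|z-y\|^2$.
Both $\nabla_x\Phi$ and $\EE h_f$ are close to $\nabla F$, so the single-level argument applies to
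$\Phi(\cdot,y)$.
\end{itemize}

\subsection{Related works}

We group the closest work by the presence of constraints, and then list what we borrow.

\paragraph{Unconstrained bilevel optimization.}
The randomized Neumann estimator and its bias bound are due to \citet{ghadimi2018}, and its second
moment was bounded by \citet{hong2023}. \citet{chen2021} recognized that second-order regularity of
$y^*$ permits stepsizes of the same order at both levels, and they used a Lyapunov function of the
form \eqref{eq:Phi}. \citet{shen2022} extended this analysis to several coupled sequences.
\citet{huang2024} dispensed with smoothness of the solution map, at the price of auxiliary sequences
and an error bound involving the whole past trajectory. \citet{olshevsky2022} closed related
recursions for actor-critic methods by a small-gain argument, and \citet{zhou2026} analyzed a method
that also tracks the adjoint variable. All of these convergence analyses estimate descent and
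tracking separately.

\paragraph{Constrained bilevel optimization.}
The algorithm, the formula for $\nabla y^*$ and the theorem reproved here are from \citet{xiao2022};
see \citet{xiao2023} for the conference version. We know of no other proof of this theorem.
\citet{kornowski2024} proved smoothness of $y^*$ by differentiating the KKT system, for affine $h$
and $A$ of full row rank, and used it to analyze a different, first-order method.

\paragraph{Borrowed ideas.}
The form of $\Phi$ and the use of a quadratic remainder for $y^*$ come from \citet{chen2021}. Our
second moment bound is a vector version of the argument of \citet{hong2023}, and
Lemma~\ref{lem:lower} is the standard contraction of strongly convex SGD. Averaging derivatives along
a segment is a classical device from proofs of the implicit function theorem. Expanding a whole
Lyapunov function along a noisy step is the pseudogradient method of \citet{polyak1973}. In bilevel
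optimization, \citet{hu2023} interpreted several algorithms as descent methods for a different merit
function, and \citet{lee2026} differentiated a Lyapunov function along deterministic penalty flows.
Our contribution is the route through \eqref{eq:identity} and \eqref{eq:taylor}.

\section{AiPOD and Its Convergence}

This section fixes notation, recalls the algorithm and states the result. The complete proof is in
Appendices~\ref{app:pre} and~\ref{app:analysis}.

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.
\citet{xiao2022} use the Frobenius norm, so their hypotheses imply ours. To match their constants we
set $a:=\|A^\dagger\|_{\rm F}\ge\|A^\dagger\|$, where $\dagger$ denotes the Moore--Penrose inverse.

Let the columns of $V$ be an orthonormal basis of $\Ker(A)$. Then $VV^\top=I-A^\dagger A$ and
$P_x:=I-B^\dagger B$ are the orthogonal projectors onto $\Ker(A)$ and $\Ker(B)$. If $\Ker(A)=\{0\}$,
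every product $V(\cdots)V^\top$ below is zero. Since the feasible sets are translates of these kernels,
\begin{equation}\label{eq:proj}
\Proj_{\cX}(x+u)=x+P_xu\quad(x\in\cX),\qquad
\Proj_{\cY(x)}(y^*(x)+v)=y^*(x)+VV^\top v .
\end{equation}
The gradient mapping of $F$ at $x\in\cX$ is therefore $P_x\nabla F(x)$. We put
$\|u\|_{P_x}:=\|P_xu\|$ and call a random $x\in\cX$ an \emph{$\epsilon$ stationary point} if
$\EE\|\nabla F(x)\|_{P_x}^2\le\epsilon$.

\subsection{The basic algorithm}

To a triple of matrices $(H,C,D)$ with $H$ positive definite we associate
\begin{equation}\label{eq:WJ}
W:=V(V^\top HV)^{-1}V^\top,\qquad J:=-WC-(I-WH)A^\dagger D .
\end{equation}
The \emph{triple at $(x,y)$} consists of $H=\nabla_{yy}g(x,y)$, $C=\nabla_{xy}g(x,y)^\top$ and the
Jacobian $D=\nabla h(x)$. We denote its matrix $J$ by $J(x,y)$. Lemma~\ref{lem:chord} will show that
$\nabla y^*(x)=J(x,y^*(x))$.

{\sf AiPOD} estimates $\nabla_xf+J^\top\nabla_yf$ by replacing $W$ with a randomly truncated Neumann
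series. Let $\eta:=\tilde c/\ell_{g,1}$, where $\tilde c\in(0,1]$ and $\ell_{g,1}$ is the Lipschitz
constant of $\nabla g$. Draw $N'$ uniformly from $\{0,\dots,N-1\}$. With $U:=A^\dagger\nabla h(x)$, set
\begin{align}
\hat W&:=\eta N\,V\prod_{n=1}^{N'}\Big(I-\eta V^\top\nabla_{yy}g(x,y;\phi_{(n)})V\Big)V^\top,\notag\\
\hat Z&:=U^\top\nabla_{yy}g(x,y;\phi_{(0)})-\nabla_{xy}g(x,y;\phi_{(0)}),\notag\\
h_f(x,y)&:=\nabla_xf(x,y;\xi)+(\hat Z\hat W-U^\top)\nabla_yf(x,y;\xi).\label{eq:hf}
\end{align}
Round $k=0,\dots,K-1$ starts from $y^{k,0}=y^k$ and performs
\begin{subequations}\label{eq:alg}
\begin{align}
y^{k,s+1}&=\Proj_{\cY(x^k)}\big(y^{k,s}-\beta\nabla_yg(x^k,y^{k,s};\phi^{k,s})\big),
\qquad s=0,\dots,S-1,\label{eq:ystep}\\
x^{k+1}&=\Proj_{\cX}\big(x^k-\alpha h_f(x^k,y^{k+1})\big),\qquad\text{where } y^{k+1}:=y^{k,S}.
\label{eq:xstep}
\end{align}
\end{subequations}
All random draws are fresh and independent.

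\subsection{Theoretical analysis}

We work under the four assumptions of \citet{xiao2022}.

\begin{assumption}\label{as:lip}
The maps $f$, $\nabla f$, $\nabla g$, $h$, $\nabla h$ have Lipschitz constants $\ell_{f,0}$,
$\ell_{f,1}$, $\ell_{g,1}$, $\ell_{h,0}$, $\ell_{h,1}$. Both $\nabla_{xy}g$ and $\nabla_{yy}g$ have
Lipschitz constant $\ell_{g,2}$.
\end{assumption}

\begin{assumption}\label{as:sc}
Each function $g(x,\cdot)$ is $\mu_g$-strongly convex on $\RR^{d_y}$.
\end{assumption}

\begin{assumption}\label{as:noise}
The sampled versions of $\nabla f$, $\nabla g$, $\nabla_{xy}g$, $\nabla_{yy}g$ are unbiased, with
variances at most $\sigma_f^2$, $\sigma_{g,1}^2$, $\sigma_{g,2}^2$, $\sigma_{g,2}^2$.
\end{assumption}

\begin{assumption}\label{as:feas}
Neither $\cX$ nor any of the sets $\cY(x)$ is empty.
\end{assumption}

The original proof also uses three conditions that its theorem statement leaves implicit:
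\begin{equation}\label{eq:standing}
F^*:=\inf_{\cX}F>-\infty,\qquad x^0\in\cX,\qquad \rho:=(1-\eta\mu_g)^2+\eta^2\sigma_{g,2}^2<1 .
\end{equation}
The first cannot be omitted, as a linear $F$ shows. The second can be dropped
(Remark~\ref{rem:start}). The third is the inequality checked in Appendix~B.1 of \citet{xiao2022},
where $\tilde c$ is fixed to $\mu_g/(\mu_g^2+\sigma_{g,2}^2)$. That choice gives
$\rho=1-\eta\mu_g(2-1/\ell_{g,1})$, which is below $1$ under the normalization $\ell_{g,1}\ge1$.
We allow any $\tilde c\in(0,1]$ with $\rho<1$.

Define
\begin{align*}
L_y&:=\frac{\ell_{g,1}+(\ell_{g,1}+\mu_g)a\ell_{h,0}}{\mu_g}\ \ge 1,&
M&:=\frac{\ell_{g,2}(1+L_y)}{\mu_g},\\
L_{yx}&:=M(1+L_y)+\frac{(\ell_{g,1}+\mu_g)a\ell_{h,1}}{\mu_g},&
L_f&:=\ell_{f,1}(1+L_y)+\ell_{f,0}M .
\end{align*}
Because $1+L_y=(1+\ell_{g,1}/\mu_g)(1+a\ell_{h,0})$, the constants $L_y$, $L_{yx}$ and $L_f$ are equal
to those of the same name in \citet{xiao2022}. The next lemma contains everything we use about $y^*$.

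\begin{lemma}[\bf Linearization of the LL solution]\label{lem:chord}
Under Assumptions \ref{as:lip}, \ref{as:sc} and \ref{as:feas}, the map $y^*$ is $L_y$-Lipschitz and
differentiable. For all $x,u\in\RR^{d_x}$ and $y\in\RR^{d_y}$,
\begin{subequations}
\begin{align}
\|y^*(x+u)-y^*(x)-\nabla y^*(x)u\|&\le\tfrac12L_{yx}\|u\|^2,\label{eq:remainder}\\
\|\nabla y^*(x)-J(x,y)\|&\le M\|y-y^*(x)\|.\label{eq:inexact}
\end{align}
\end{subequations}
\end{lemma}

The theorem involves a curvature constant $L$, the truncation bias $b$ of $h_f$, and a bound
$G^2=\cO(N)$ on the second moment of $h_f$:
\begin{gather*}
L:=(\ell_{f,1}+L_f/L_y)(1+L_y^2)+L_{yx}(\ell_{f,0}+1),\qquad b:=L_y\ell_{f,0}(1-\eta\mu_g)^N,\\
G:=(1+a\ell_{h,0})(\ell_{f,0}+\sigma_f)\Big(1+\eta(\ell_{g,1}+\sigma_{g,2})\sqrt{N/(1-\rho)}\Big).
\end{gather*}

\begin{theorem}[\bf Convergence rate of {\sf AiPOD}]\label{thm:main}
Let Assumptions \ref{as:lip}--\ref{as:feas} and \eqref{eq:standing} hold.
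\begin{itemize}
\item[(a)] Let $K,S,N\ge1$, and let $\alpha,\beta>0$ satisfy
\begin{equation}\label{eq:steps}
\beta\le1/\ell_{g,1},\qquad 2L_fL_y\,\alpha\le S\mu_g\beta .
\end{equation}
Put $\tau:=LG^2\alpha$ and $\Delta:=2(F(x^0)-F^*)+(L_f/L_y)\|y^0-y^*(x^0)\|^2$. Then the iterates
\eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla F(x^k)\|_{P_x}^2
\le\frac{\Delta}{\alpha K}+\frac{4L_f^2\sigma_{g,1}^2}{\mu_g}\,\beta+2b^2+\tau+\frac{\tau^2}4 .
\end{equation}
\item[(b)] Let $N=\cO(\log K)$ be large enough that $b^2=\cO(1/\sqrt K)$, for example
$N=\lceil\log K/(4\eta\mu_g)\rceil$. For any constants $\bar\alpha,\bar\alpha_1>0$ and any positive
$\tilde C_f^2=\cO(N)$, choose
\[
\alpha=\min\Big(\bar\alpha_1,\ \frac{\mu_g}{\ell_{g,1}(5L_fL_y+L_{yx}\tilde C_f^2)},\
\frac{\bar\alpha}{\sqrt K}\Big),\qquad
\beta=\frac{5L_fL_y+L_{yx}\tilde C_f^2}{\mu_g}\,\alpha .
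\]
Then the left side of \eqref{eq:main} is $\cO(\log K/\sqrt K)$, uniformly in $S\ge1$.
\end{itemize}
\end{theorem}

Part (b) is the theorem of \citet{xiao2022}, who take particular values of $\bar\alpha_1$ and
$\tilde C_f^2$. A round uses at most $S+N+1$ samples, so for $S=\cO(1)$ a uniformly chosen iterate is
$\epsilon$ stationary after $\tilde\cO(\epsilon^{-2})$ samples. Part (a) also shows that the ratio
$\beta/\alpha$ need not grow with $N$. Stepsizes of order $(K\log K)^{-1/2}$ that obey
\eqref{eq:steps} give the slightly better rate $\cO(\sqrt{\log K/K})$.

\section{Conclusions}

The convergence of {\sf AiPOD} follows from the single-level SGD argument, applied to the bilevel
objective \eqref{eq:Phi}. The UL step decreases this objective up to noise and a multiple of the
squared tracking error, and the LL steps recover that multiple. Coupled and rank-deficient
constraints are handled by the projection formula \eqref{eq:proj} and one linear identity.

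\appendix

\section{Preliminaries: Proof of Lemma \ref{lem:chord}}\label{app:pre}

The triple at any point satisfies $\mu_gI\preceq H\preceq\ell_{g,1}I$, $\|C\|\le\ell_{g,1}$ and
$\|D\|\le\ell_{h,0}$, and so does any average of such triples. For all of them, \eqref{eq:WJ} gives
\[
\|W\|\le1/\mu_g,\qquad \|(I-WH)A^\dagger\|\le(1+\ell_{g,1}/\mu_g)a,\qquad \|J\|\le L_y .
\]
Since $WHV=V$ and $A^\dagger A=I-VV^\top$, we have $(I-WH)A^\dagger A=I-WH$. Hence, for all vectors
$u$ and $v$,
\begin{equation}\label{eq:identity}
v-Ju=W(Cu+Hv)+(I-WH)A^\dagger(Du+Av).
\end{equation}

Take $v:=y^*(x+u)-y^*(x)$. Let $(\bar H,\bar C,\bar D)$ be the average of the triples at
$(x+tu,\,y^*(x)+tv)$ over $t\in[0,1]$. By optimality and feasibility, the maps
$V^\top\nabla_yg(x,y)$ and $Ay+h(x)-c$ vanish at both ends of this segment. The fundamental theorem of
calculus then gives
\begin{equation}\label{eq:chord}
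V^\top(\bar Cu+\bar Hv)=0,\qquad \bar Du+Av=0 .
\end{equation}
For the averaged triple, the right side of \eqref{eq:identity} is therefore zero, so
$\|v\|\le L_y\|u\|$.

For the triple at $(x,y)$, with $y$ arbitrary, \eqref{eq:identity} and \eqref{eq:chord} give
\[
v-J(x,y)u=W\big((C-\bar C)u+(H-\bar H)v\big)+(I-WH)A^\dagger(D-\bar D)u .
\]
By Assumption~\ref{as:lip}, both $\|C-\bar C\|$ and $\|H-\bar H\|$ are at most
$\ell_{g,2}\big(\|y-y^*(x)\|+\frac12(1+L_y)\|u\|\big)$, and $\|D-\bar D\|\le\frac12\ell_{h,1}\|u\|$.
Thus
\[
\|v-J(x,y)u\|\le M\|y-y^*(x)\|\,\|u\|+\tfrac12L_{yx}\|u\|^2 .
\]
The case $y=y^*(x)$ shows that $y^*$ is differentiable with $\nabla y^*(x)=J(x,y^*(x))$, and it is
\eqref{eq:remainder}. For general $y$, divide by $\|u\|$ and let $u\to0$ along any ray to obtain
\eqref{eq:inexact}. \qed

\section{Theoretical Analysis for {\sf AiPOD}}\label{app:analysis}

Assumptions \ref{as:lip}--\ref{as:feas} and \eqref{eq:standing} are in force throughout.

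\subsection{A supporting lemma}

\begin{lemma}[\bf Mean and second moment of the estimator]\label{lem:est}
For fixed $x$ and $y$,
\[
\|\EE h_f(x,y)-\nabla F(x)\|\le L_f\|y-y^*(x)\|+b,\qquad \EE\|h_f(x,y)\|^2\le G^2 .
\]
\end{lemma}

\begin{proof}
Let $(H,C,D)$ be the triple at $(x,y)$. The factors of the product in $\hat W$ are independent, with
mean $T:=I-\eta V^\top HV$, and $\|T\|\le1-\eta\mu_g$. Splitting a factor $\hat T$ into its mean and
its noise gives $\EE\|\hat Tw\|^2\le\rho\|w\|^2$ for every fixed $w$. Apply the factors one at a time
and average over $N'$. For every fixed $v$,
\begin{equation}\label{eq:neumann}
\EE\hat W=\eta V\sum_{n<N}T^nV^\top=W-VT^N(V^\top HV)^{-1}V^\top,\qquad
\EE\|\hat Wv\|^2\le\eta^2N\sum_{n<N}\rho^n\|v\|^2 .
\end{equation}

The quantities $\hat Z$, $\hat W$ and $\nabla f(x,y;\xi)$ in \eqref{eq:hf} are independent. The root
mean square norm of $\hat Z$ is at most $(1+a\ell_{h,0})(\ell_{g,1}+\sigma_{g,2})$, and that of
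$\nabla f(x,y;\xi)$ is at most $\ell_{f,0}+\sigma_f$. Minkowski's inequality and \eqref{eq:neumann}
now give $\EE\|h_f\|^2\le G^2$.

Next, $Z:=\EE\hat Z=U^\top H-C^\top$ satisfies $\|Z\|\le\mu_gL_y$ and $ZW-U^\top=J(x,y)^\top$.
Therefore
\begin{align*}
\EE h_f(x,y)&=\nabla_xf(x,y)+J(x,y)^\top\nabla_yf(x,y)+Z(\EE\hat W-W)\nabla_yf(x,y),\\
\nabla F(x)&=\nabla_xf(x,y^*(x))+\nabla y^*(x)^\top\nabla_yf(x,y^*(x)).
\end{align*}
The last term of the first line has norm at most $b$, by \eqref{eq:neumann}. By Lemma~\ref{lem:chord},
the rest of that line differs from $\nabla F(x)$ by at most
$(\ell_{f,1}+L_y\ell_{f,1}+M\ell_{f,0})\|y-y^*(x)\|=L_f\|y-y^*(x)\|$.
\end{proof}

\subsection{Descent of upper and lower levels}

\begin{lemma}[\bf Upper-level step]\label{lem:upper}
Let $\Phi$ be given by \eqref{eq:Phi} with $0\le\lambda\le L_f/L_y$. Fix $x\in\cX$ and any $y$, and let
$x^+:=\Proj_\cX(x-\alpha h_f(x,y))$. Then, with $\tau=LG^2\alpha$,
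\[
\EE\Phi(x^+,y)\le\Phi(x,y)-\frac\alpha2\|\nabla F(x)\|_{P_x}^2+2\alpha L_f^2\|y-y^*(x)\|^2
+\frac\alpha2\Big(2b^2+\tau+\frac{\tau^2}4\Big).
\]
\end{lemma}

\begin{proof}
Put $r:=L_f\|y-y^*(x)\|$ and $\psi(x,z):=f(x,z)+\frac\lambda2\|z-y\|^2$, so that
$\Phi(\cdot,y)=\psi(\cdot,y^*(\cdot))$. The gradient of $\psi$ is $(\ell_{f,1}+\lambda)$-Lipschitz.
At $(x,y^*(x))$ we have $\|\nabla_z\psi\|\le\ell_{f,0}+r$, since $\lambda\le L_f$. Expand $\psi$ at
this point. For any $u$ and $v:=y^*(x+u)-y^*(x)$,
\begin{align}
\Phi(x+u,y)-\Phi(x,y)
&\le\langle\nabla_x\psi,u\rangle+\langle\nabla_z\psi,v\rangle
+\tfrac12(\ell_{f,1}+\lambda)(\|u\|^2+\|v\|^2)\notag\\
&\le\langle\nabla_x\Phi(x,y),u\rangle+\tfrac12L(1+r)\|u\|^2 .\label{eq:taylor}
\end{align}
The second line uses $\|v\|\le L_y\|u\|$, and \eqref{eq:remainder} to replace $v$ by $\nabla y^*(x)u$
in the inner product.

By \eqref{eq:proj}, $x^+=x+u$ with $u=-\alpha P_xh_f$. Write
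\[
p:=P_x\nabla F(x),\qquad P_x\nabla_x\Phi(x,y)=p+s,\qquad P_x\EE h_f=p+t .
\]
Then $\|s\|\le\lambda L_y\|y-y^*(x)\|\le r$. Lemma~\ref{lem:est} gives $\|t\|\le r+b$ and
$\EE\|u\|^2\le\alpha^2G^2$. Taking the expectation in \eqref{eq:taylor},
\[
\EE\Phi(x^+,y)-\Phi(x,y)\le-\alpha\langle p+s,\,p+t\rangle+\tfrac\alpha2\tau(1+r).
\]
The claim follows from $\tau r\le r^2+\tau^2/4$ and
\[
2\langle p+s,\,p+t\rangle=\|p\|^2+\|p+s+t\|^2-\|s\|^2-\|t\|^2\ge\|p\|^2-3r^2-2b^2 .\qedhere
\]
\end{proof}

\begin{lemma}[\bf Lower-level steps]\label{lem:lower}
If $0<\beta\le1/\ell_{g,1}$ and $q:=(1-\mu_g\beta)^{2S}$, then
\[
\EE\|y^{k+1}-y^*(x^k)\|^2\le q\,\EE\|y^k-y^*(x^k)\|^2+(1-q)\,\beta\sigma_{g,1}^2/\mu_g .
\]
\end{lemma}

\begin{proof}
Let $\delta_s:=y^{k,s}-y^*(x^k)$. Let $H_s$ be the average of $\nabla_{yy}g(x^k,\cdot)$ over the segment
from $y^*(x^k)$ to $y^{k,s}$, and let $\zeta_s$ be the gradient noise in \eqref{eq:ystep}. From
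\eqref{eq:proj} and $V^\top\nabla_yg(x^k,y^*(x^k))=0$ we get, whether or not $y^{k,s}\in\cY(x^k)$,
\[
\delta_{s+1}=VV^\top\big((I-\beta H_s)\delta_s-\beta\zeta_s\big).
\]
The noise is conditionally centered, so
$\EE\|\delta_{s+1}\|^2\le(1-\mu_g\beta)^2\,\EE\|\delta_s\|^2+\beta^2\sigma_{g,1}^2$.
Iterate this $S$ times and use $1-(1-\mu_g\beta)^2\ge\mu_g\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

All expectations below are finite, because $F$ and $y^*$ are Lipschitz and the iterates are square
integrable by Lemmas~\ref{lem:est} and~\ref{lem:lower}.

\emph{Part (a).} Choose $\lambda:=4\alpha L_f^2\,q/(1-q)$, so that
\begin{equation}\label{eq:weight}
q\big(\tfrac\lambda2+2\alpha L_f^2\big)=\tfrac\lambda2,\qquad
(1-q)\big(\tfrac\lambda2+2\alpha L_f^2\big)=2\alpha L_f^2 .
\end{equation}
Since $q\le\exp(-2S\mu_g\beta)\le(1+2S\mu_g\beta)^{-1}$, condition \eqref{eq:steps} gives
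$\lambda\le2\alpha L_f^2/(S\mu_g\beta)\le L_f/L_y$.

Apply Lemma~\ref{lem:upper} conditionally on $(x^k,y^{k+1})$. On its right side,
$\|y^{k+1}-y^*(x^k)\|^2$ has total coefficient $\frac\lambda2+2\alpha L_f^2$.
Lemma~\ref{lem:lower} and \eqref{eq:weight} therefore yield
\[
\EE\Phi(x^{k+1},y^{k+1})\le\EE\Phi(x^k,y^k)-\frac\alpha2\EE\|\nabla F(x^k)\|_{P_x}^2
+\frac\alpha2\Big(\frac{4L_f^2\sigma_{g,1}^2}{\mu_g}\,\beta+2b^2+\tau+\frac{\tau^2}4\Big).
\]
Sum over $k<K$ and divide by $\alpha K/2$. As $\Phi(x^K,y^K)\ge F^*$ and
$2(\Phi(x^0,y^0)-F^*)\le\Delta$, this proves \eqref{eq:main}.

\emph{Part (b).} The second entry of the minimum ensures $\beta\le1/\ell_{g,1}$, and
$\mu_g\beta\ge5L_fL_y\alpha$. So \eqref{eq:steps} holds for every $S\ge1$. Both $\tilde C_f^2$ and
$G^2$ are $\cO(\log K)$. Hence $1/(\alpha K)$ and $b^2$ are $\cO(1/\sqrt K)$, while $\beta$ and $\tau$
are $\cO(\log K/\sqrt K)$. None of these quantities depends on $S$, and \eqref{eq:main} gives the
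claim. \qed

\begin{remark}\label{rem:start}
Part (b) also holds when $x^0\notin\cX$. Apply (a) conditionally from $(x^1,y^1)$, where $x^1\in\cX$.
The corresponding $\Delta$ has bounded expectation, by Lemmas~\ref{lem:est} and~\ref{lem:lower} and the
Lipschitz continuity of $F$ and $y^*$. The omitted term $k=0$ contributes $\cO(1/K)$.
\end{remark}

\end{document}
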